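# Simple Decrease as a Safeguard for Switching Stepsize Strategies in SQP

Claude

*Autonomous unpublished manuscript*

**Abstract:** An SQP method that switches between stepsize strategies can be safeguarded by requiring that one merit function merely decreases. This safeguard can fail, even on a convex problem. It is shown to succeed for almost every polynomial perturbation of degree at most $2n+3$ of any $C^2$ problem in $n$ variables, provided that the Hessian approximations are rounded, the backtracking ratio is rational and the penalty parameter is an integer. A run is assumed to have feasible subproblems, bounded iterates and multipliers, bounded and uniformly positive definite matrices, and tests that accept uniformly short steps. The iterates then converge to a KKT point, for every starting point and every switching rule, even if no Armijo test is ever made. With a fixed rounding precision the convergence is R-linear. If, in addition, all constraints are perturbed, then once the penalty parameter has settled, sufficient decrease holds automatically over every $n+1$ consecutive iterations. The number $n+1$ cannot be reduced.

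**Keywords:** Nonlinear Programming, SQP, Global Convergence, Simple Decrease, Merit Functions, Switching Stepsize Strategies, Genericity

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{ICP}$$

with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and Lagrangian $\mathcal L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. The case $m=0$ is allowed.

Convergence proofs for line search *Sequential Quadratic Programming* (SQP) rest on sufficient decrease of a merit function that is eventually fixed [2, 3]. If the merit function keeps changing, the iterates may cycle [4]. Tzallas-Regas and Rustem [1] switch among three merit functions, and control the switching by a safeguard [1, (25b)]: one of the functions must decrease at every iteration, but by no prescribed amount. We ask whether such a *simple decrease* is enough.

In the worst case it is not. Without constraints this is classical [5, Section 6.3]. Example 7.1 shows that the Armijo tests of the activated strategies do not repair the defect, so that [1, Lemma 5.11] needs a further hypothesis.

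Other relaxations of the Armijo rule keep some substitute for it. The watchdog technique [6] and nonmonotone searches [7] still test for sufficient decrease, relative to an earlier iterate. Pattern search needs only simple decrease because its iterates lie on a lattice [8]. Trust region methods with simple decrease have a stationary accumulation point under standard assumptions [9], but may have nonstationary ones too [10].

We show that the worst case is exceptional. For almost every problem, under the assumptions of Sections 2 and 3, we obtain the following results.

- If the stepsizes and matrices take finitely many rational values, then convergence of the merit values alone forces every accumulation point to be a KKT point (Theorem 5.1).
- SQP with simple decrease and rounded matrices converges, and does so R-linearly if the precision is fixed (Theorem 6.1).
- If the precision is fixed and all constraints are perturbed, the method eventually satisfies an Armijo-type inequality over every $n+1$ iterations, although it never tests for one (Corollary 6.1). This is false for $n$ iterations on an open set of problems (Proposition 7.1).

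A single null set of problems is excluded, for all starting points, switching rules and matrix updates together. The iterates are not confined to a lattice.

The reason is a count of equations. To stay on a level set for $n+1$ steps, the $n$ coordinates of the first point must satisfy $n+1$ equations. We borrow this way of counting, and the use of polynomial perturbations, from observability and delay embedding theory [11, 12, 13]. Here, however, the observed function also generates the steps, and neither need be smooth. Moreover the count says nothing about the rate near a KKT point, where a separate algebraic argument is needed. Genericity has been used in optimization to obtain nondegeneracy [14] and the avoidance of saddle points [15]. We know of no earlier use of it to remove the sufficient decrease condition.

Sections 2–4 describe the framework, the stepsize strategies and the algorithm. Sections 5 and 6 treat global and local convergence. Section 7 shows the limits of the results.

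Subscripts denote iterations, superscripts denote components, and $\|\cdot\|$ is the Euclidean norm. The columns of $\nabla g$ are the constraint gradients, and $g_A=(g^i)_{i\in A}$. Arithmetic is exact except where rounding is specified. We use the fact that a locally Lipschitz map from a subset of $\mathbb R^{q'}$ to $\mathbb R^q$ has null image if $q'<q$, and preserves null sets if $q'=q$.

## 2 Algorithmic Framework

Given $x$ and a symmetric positive definite matrix $B$, the search direction solves

$$\underset{d}{\text{minimize}}\ \langle d,\nabla f(x)\rangle+\tfrac12\langle d,Bd\rangle\quad\text{subject to}\quad g(x)+\nabla g(x)^Td\le0. \tag{QPS}$$

The solution is unique if it exists, and is characterized by

$$\nabla f(x)+Bd+\nabla g(x)\mu=0,\qquad 0\le\mu\ \perp\ g(x)+\nabla g(x)^Td\le0. \tag{1}$$

Whatever $B$ is, $d=0$ exactly when $x$ is a KKT point of (ICP). At iteration $k$ we solve (QPS) with $(x_k,B_k)$, obtain $(d_k,\mu_{k+1})$, and set $x_{k+1}=x_k+\alpha_kd_k$.

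We next define "almost every problem". Fix functions $\hat f,\hat g$ and a partition $\{1,\dots,m\}=\mathcal F\cup\mathcal N$ that satisfy:

**(A1)** $\hat f$ and $\hat g$ are twice continuously differentiable.

**(A2)** The constraints in $\mathcal F$ are affine, and those among them that vanish at any given point have linearly independent gradients.

The choice $\mathcal F=\emptyset$ is always possible. The set $\mathcal F$ allows constraints such as simple bounds to be left unchanged. Fix $D\ge2n+3$. Let $\Pi$ be the space of tuples $p=(p^0,(p^i)_{i\in\mathcal N})$ of polynomials of degree at most $D$, and let $q=\dim\Pi$. Problem $p$ has

$$f=\hat f+p^0,\qquad g^i=\hat g^i+p^i\ \ (i\in\mathcal N),\qquad g^i=\hat g^i\ \ (i\in\mathcal F).$$

*Almost every* refers to Lebesgue measure on $\Pi$. Assumptions A1 and A2 are in force throughout.

Let $\Omega$ be the countable set of *pairs* $(\alpha,B)$ with $\alpha\in(0,1]$ rational and $B$ rational, symmetric and positive definite. The following assumptions concern a run.

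**(B1)** $\beta_1\|d\|^2\le\langle d,B_kd\rangle\le\beta_2\|d\|^2$ for all $k$ and $d$, with $\beta_1>0$.

**(B2)** The subproblems are feasible, and $\{x_k\}$ and $\{\mu_k\}$ are bounded.

**(B3)** $(\alpha_k,B_k)\in\Omega$, and for each $\epsilon>0$ the iterations with $\|d_k\|\ge\epsilon$ use only finitely many different pairs.

Our algorithm will satisfy B3 by construction.

**Lemma 2.1** *Let $x^\nu\to x$ and $B^\nu\to B$, with $B$ positive definite. Let $(d^\nu,\mu^\nu)$ satisfy (1) at $(x^\nu,B^\nu)$, with $\{\mu^\nu\}$ bounded. Then $d^\nu$ tends to the solution of (QPS) at $(x,B)$, and every accumulation point of $\{\mu^\nu\}$ is a multiplier for it.*

**Proof:** The first equation of (1) bounds $d^\nu$. Conditions (1) pass to the limit, and they determine $d$. □

## 3 Stepsize Strategies

The $l_\infty$ merit function is

$$\Phi_1(x;\sigma)=f(x)+\sigma P(x),\qquad P(x)=\max\{0,g^1(x),\dots,g^m(x)\}.$$

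More generally, fix a countable family of locally Lipschitz functions $\psi:\mathbb R^m\to\mathbb R$, and call each $\Phi=f+\psi\circ g$ a *guard function*. We require the guard functions to include $\Phi_1(\cdot;\sigma)$ for all positive integers $\sigma$. They may also include the $l_1$ and $l_2$ merit functions with fixed rational parameters.

A *strategy* is a test that a trial stepsize must pass. The switching rule may activate any test, or none, subject only to:

**(B4)** There is $\bar\alpha>0$ such that every activated test accepts all $\alpha\in(0,\bar\alpha]$.

Put $w_k=\langle\mu_{k+1},g(x_k)\rangle$. By (1), $\langle\nabla f(x_k),d_k\rangle=w_k-\langle d_k,B_kd_k\rangle$. Under B1 and B2, Taylor's theorem therefore gives a constant $C$ such that, for $\alpha\in(0,1]$ and $\sigma\geq0$,

$$\Phi_1(x_k+\alpha d_k;\sigma)-\Phi_1(x_k;\sigma)\le-\alpha\big(\sigma P(x_k)-w_k\big)-\alpha\big(\beta_1-C(1+\sigma)\alpha\big)\|d_k\|^2. \tag{2}$$

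Also $\sigma P(x_k)\ge w_k$ whenever $\sigma\ge\|\mu_{k+1}\|_1$. Thus B4 holds, for example, for the tests

$$\Phi_1(x_k+\alpha d_k;\hat\sigma_k)-\Phi_1(x_k;\hat\sigma_k)\le-c_1\alpha\big(\hat\sigma_kP(x_k)-w_k\big), \tag{3}$$

where $c_1\in(0,1)$ and $\hat\sigma_k\ge\|\mu_{k+1}\|_1$ is any bounded sequence, not necessarily monotone.

## 4 Algorithm Formulation

**Algorithm 1** Choose $x_0$, a rational $\theta\in(0,1)$, and positive integers $\sigma_0$ and $N_0$. For $k=0,1,\dots$:

1. Choose a symmetric positive definite $B_k$ whose entries are integer multiples of $1/N_k$.
2. Solve (QPS) for $(d_k,\mu_{k+1})$. Stop if $d_k=0$.
3. Set $\sigma_{k+1}:=\max\{\sigma_k,\lceil\|\mu_{k+1}\|_1\rceil+1\}$.
4. Activate a strategy, or none.
5. Let $\alpha_k$ be the largest of $1,\theta,\theta^2,\dots$ that passes the activated test and satisfies
$$\Phi_1(x_k+\alpha d_k;\sigma_{k+1})<\Phi_1(x_k;\sigma_{k+1}).$$
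6. Set $x_{k+1}:=x_k+\alpha_kd_k$. Set $N_{k+1}:=N_0$ (*fixed precision*) or $N_{k+1}:=N_0\lceil1/\|d_k\|\rceil$ (*variable precision*).

The matrix in Step 1 may be a rounded BFGS matrix or a rounded modified Hessian. With variable precision, the rounding error tends to zero with the search directions.

## 5 Global Convergence

A *chain* is a finite sequence $y_0,y_1,\dots$ with $y_{k+1}=y_k+\alpha_kd_k$, where $(\alpha_k,B_k)\in\Omega$ and $d_k$ solves (QPS) at $(y_k,B_k)$. It is *level* if some guard function takes the same value at all its points. A chain that reaches a KKT point stays there.

**Lemma 5.1 (Interpolation)** *Values and gradients at $r\le n+2$ distinct points can be prescribed by a polynomial of degree at most $2n+3$.*

**Proof:** The polynomial $\prod_{i\ne j}\|x-y_i\|^2$ vanishes with its gradient at $y_i$ for $i\ne j$, and is nonzero at $y_j$. Multiply it by a suitable affine function and sum over $j$. The degree is at most $2r-1$. □

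The next lemma is the key to all the global results.

**Lemma 5.2 (Level chains)** *For almost every problem, the last point of every level chain $y_0,\dots,y_{n+1}$ is a KKT point. If $\mathcal F=\emptyset$, then so is the first.*

**Proof:** We exclude three configurations. Each has $r$ distinct points $y_0,\dots,y_{r-1}$ with equal guard values, and $e$ steps, from $y_k$ to $y_{k+1}$ for $0\le k<e$:

- (i) a path, with $r=n+2$ and $e=n+1$;
- (ii) a cycle, with $2\le r=e\le n+1$ and $y_r=y_0$;
- (iii) only when $\mathcal F=\emptyset$, a step into a KKT point, with $r=e=2$ and $y_2=y_1$.

This suffices. If $y_{n+1}$ is not a KKT point, then consecutive points of the chain differ, and it contains (i) or (ii). If $y_{n+1}$ is a KKT point and $y_0$ is not, then (iii) occurs at the first KKT point. In all three cases

$$en+r-1\ge rn+1. \tag{4}$$

Fix the configuration, the function $\psi$, the pairs $(\alpha_k,B_k)$, and the supports $A_k$ of the multipliers $\mu_{k+1}$. There are countably many choices. With $d_k=(y_{k+1}-y_k)/\alpha_k$, the configuration satisfies

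$$\langle\nabla g^i,d_k\rangle+g^i(y_k)=0\qquad(k<e,\ i\in A_k\cap\mathcal F), \tag{5a}$$

$$g^i(y_k)=-\langle\nabla g^i(y_k),d_k\rangle\qquad(k<e,\ i\in A_k\cap\mathcal N), \tag{5b}$$

$$\nabla f(y_k)=-B_kd_k-\sum_{i\in A_k}\mu^i_{k+1}\nabla g^i(y_k)\qquad(k<e), \tag{5c}$$

$$f(y_k)=f(y_0)+\psi(g(y_0))-\psi(g(y_k))\qquad(1\le k<r). \tag{5d}$$

Let $a$ and $b$ be the numbers of equations in (5a) and (5b). There are then $a+b$ multipliers.

Equations (5a) are affine in $Y=(y_0,\dots,y_{r-1})$. We claim that they are independent if they have a solution. The constraints in $A_k\cap\mathcal F$ vanish at $y_k+d_k$, so their gradients are independent by A2. A dependence among the equations would therefore give vectors $v_k$, not all zero, with

$$\sum_{k<e}\langle v_k,\,y_{k+1}-(1-\alpha_k)y_k\rangle=0\quad\text{for all }Y.$$

For a path, this gives $v_{e-1}=0$ and $v_{k-1}=(1-\alpha_k)v_k$. For a cycle, the latter relation holds cyclically, and $\prod_k(1-\alpha_k)<1$. In both cases all $v_k$ vanish. In case (iii), $a=0$. Hence $Y$ lies in an affine subspace of dimension $rn-a$.

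Let $J(Y,p)$ list the values and gradients of $f$ and of the $g^i$, $i\in\mathcal N$, at the $r$ points. This map is $C^1$ by A1, and it is affine and surjective in $p$ by Lemma 5.1. Locally, therefore, $Y$, $J$ and some linear functionals of $p$ form a $C^1$ coordinate system for $(Y,p)$. Countably many such charts cover all tuples of distinct points and all $p$.

In a chart, equations (5b), (5c) and (5d), taken in this order, express $b+en+r-1$ different coordinates of $J$ as locally Lipschitz functions of the other coordinates and the multipliers. So the problems $p$ that admit a solution in this chart lie in a locally Lipschitz image of a subset of a space of dimension

$$(rn-a)+\big(q-b-en-(r-1)\big)+(a+b).$$

By (4) this is at most $q-1$, and these problems form a null set. □

**Theorem 5.1 (Convergence of values suffices)** *For almost every problem the following holds. If an infinite run satisfies B1–B3, and $\Phi(x_k)$ converges for some guard function $\Phi$, then every accumulation point of $\{x_k\}$ is a KKT point and $d_k\to0$.*

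**Proof:** Suppose that $x_{k+n+1}$ tends to a point that is not a KKT point, as $k\to\infty$ in a set $\mathcal K$. Thin $\mathcal K$ so that $x_{k+j}\to y_j$ and $B_{k+j}$ converges for $j=0,\dots,n+1$. By Lemma 2.1, $d_{k+j}$ tends to a solution of (QPS) at $y_j$.

If $y_j$ were a KKT point, this solution would be zero and $y_{j+1}=y_j$. Hence no $y_j$ is a KKT point, and all the limiting directions are nonzero. By B3 we may thin $\mathcal K$ again so that each pair $(\alpha_{k+j},B_{k+j})$ is constant. Then $y_0,\dots,y_{n+1}$ is a level chain, contrary to Lemma 5.2. Finally, $d_k\to0$ by Lemma 2.1. □

**Corollary 5.1** *For almost every problem, every infinite run of Algorithm 1 that satisfies B1, B2 and B4 has $d_k\to0$, and all its accumulation points are KKT points. The penalty parameter is eventually constant. With fixed precision, only finitely many pairs are used.*

**Proof:** The integers $\sigma_k$ are nondecreasing and bounded, so they eventually equal some $\sigma$. Then $\Phi_1(x_k;\sigma)$ eventually decreases, and hence converges. By (2) and B4 the stepsizes are bounded away from zero, so they take finitely many values. With fixed precision, B1 leaves finitely many matrices.

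With variable precision, it remains to show that $N_k$ is bounded on the iterations with $\|d_k\|\ge\epsilon$. Otherwise $d_{k-1}\to0$ and $x_{k-1}\to y$ along a subsequence of them. By Lemma 2.1, $y$ is a KKT point. Since also $x_k\to y$, the same lemma gives $d_k\to0$, a contradiction. Thus B3 holds, and Theorem 5.1 applies. □

## 6 Local Convergence

Near a KKT point all chains are nearly level, so a finer argument is required. We rescale the iteration and show that the limiting model has no level trajectories.

### 6.1 The Limiting Model

Call a KKT point $x_*$, with active set $A$, *regular* if its active gradients are linearly independent and $\mu_*^i>0$ for $i\in A$. Let $s=n-|A|$, and let the columns of $Z$ be a basis of the null space of $\nabla g_A(x_*)^T$. Put

$$H=Z^T\nabla^2\mathcal L(x_*,\mu_*)Z,\qquad G^i=Z^T\nabla^2g^i(x_*)Z.$$

Given pairs $(\alpha_k,B_k)$, $0\le k<n$, let $S_k=\alpha_k(Z^TB_kZ)^{-1}$. The model has states $(\tau,\gamma)\in\mathbb R^s\times\mathbb R^A$ and reads

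$$\tau_{k+1}=\tau_k-S_kH\tau_k,\qquad \gamma^i_{k+1}=(1-\alpha_k)\gamma^i_k+\tfrac12\langle S_kH\tau_k,\,G^iS_kH\tau_k\rangle. \tag{6}$$

For $\sigma>\|\mu_*\|_1$ its merit values are

$$V_k=\tfrac12\langle\tau_k,H\tau_k\rangle+h(\gamma_k),\qquad h(\gamma)=\sigma\max\{0,\gamma^i:i\in A\}-\sum_{i\in A}\mu^i_*\gamma^i.$$

If some $\gamma^i>0$, then $h(\gamma)\ge(\sigma-\|\mu_*\|_1)\max_i\gamma^i$. Otherwise $h(\gamma)=\sum_i\mu_*^i|\gamma^i|$. Hence $h(\gamma)>0$ for $\gamma\ne0$.

We call $x_*$ *nonresonant* if it is regular and

$$V_0=V_1=\dots=V_n\quad\Longrightarrow\quad(\tau_0,\gamma_0)=0 \tag{7}$$

for every integer $\sigma>\|\mu_*\|_1$ and all pairs in $\Omega$. This property does not depend on the choice of $Z$.

The next lemma plays the role of Descartes' rule of signs for matrices that need not commute.

**Lemma 6.1** *Let $s\ge1$, let $S_0,\dots,S_{n-1}$ be symmetric positive definite, and let $E=\operatorname{diag}(\eta,\eta^2,\dots,\eta^s)$ with $\eta>0$ sufficiently small. If $0\neq u_0\in\mathbb C^s$ and $u_{k+1}=ES_kEu_k$, then at most $s-1$ of the numbers $u_k^Tu_k$, $0\le k\le n$, vanish.*

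**Proof:** Call an index $i$ *large* for $u\ne0$ if $|u^i|\ge\|u\|_\infty/s$. If only one index is large, then $|u^Tu|\ge(1-(s-1)/s^2)\|u\|_\infty^2>0$.

Write $S_k=R\Delta R^T$, with $R$ unit lower triangular and $\Delta$ positive diagonal. As $\eta\to0$ we have $ERE^{-1}\to I$, and

$$ES_kE=(ERE^{-1})\operatorname{diag}(\Delta_{jj}\eta^{2j})(ERE^{-1})^T.$$

Let $i$ be large for $u$. After the rightmost factor is applied, component $i$ has modulus at least $1/(2s)$ times the maximum norm. After the diagonal factor, every component $j>i$ is $O(\eta^2)$ times component $i$. After the last factor, these components are $o(1)$ times the maximum norm. The estimates are uniform in $u$. Hence, for small $\eta$, no $j>i$ is large for $ES_kEu$.

Let $i_k^-\le i_k^+$ be the smallest and the greatest large index of $u_k$. We have shown that $i^+_{k+1}\le i^-_k$, so $\sum_k(i_k^+-i_k^-)\le s-1$. Each $k$ with $u_k^Tu_k=0$ contributes at least one to this sum. □

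We shall use the resultant of $s$ quadratic forms in $s$ variables. It is a polynomial in their coefficients that vanishes exactly when the forms have a common nonzero complex root [16, Chapter 3, Theorem 2.3].

**Lemma 6.2** *Fix $\sigma$, $\mu_*$, and all $G^i$, $\alpha_k$ and $S_k$ as above. Then (7) holds for almost every symmetric $H$, and always if $s=0$.*

**Proof:** If $\tau_0=0$, then $V_0=h(\gamma_0)$ and $V_1=(1-\alpha_0)h(\gamma_0)$, so $V_0=V_1$ forces $\gamma_0=0$. It remains to exclude $\tau_0\ne0$ when $s\ge1$.

The function $h$ is a maximum of finitely many linear functionals. It suffices to treat each of the finitely many sequences $\ell_0,\dots,\ell_n$ of these functionals, and the trajectories with $h(\gamma_k)=\ell_k(\gamma_k)$. For such a trajectory, (6) gives

$$V_k=Q_k(\tau_0;H)+\kappa_k\ell_k(\gamma_0),\qquad\kappa_k=\prod_{j<k}(1-\alpha_j),$$

where $Q_k$ is a quadratic form in $\tau_0$ whose coefficients are polynomials in $H$. The terms that involve the $G^i$ have degree at most $2k$ in $H$. Therefore, for $H=tE^2$,

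$$\lim_{t\to\infty}t^{-(2k+1)}Q_k(\tau;tE^2)=\tfrac12u_k^Tu_k,\qquad u_0=E\tau,\quad u_{j+1}=ES_jEu_j. \tag{8}$$

The vectors $\xi\in\mathbb R^{n+1}$ with $\sum_k\xi^k=0$ and $\sum_k\xi^k\kappa_k\ell_k=0$ form a space of dimension at least $n-|A|=s$. This space does not depend on $H$. Choose $\xi_1,\dots,\xi_s$ in it whose last nonzero entries equal one and lie in distinct positions $k_1,\dots,k_s$. If all the $V_k$ are equal, then $\tau_0$ is a common root of the forms

$$F_j(\cdot\,;H)=\sum_k\xi_j^kQ_k(\cdot\,;H),\qquad j=1,\dots,s.$$

By (8), $t^{-(2k_j+1)}F_j(\cdot\,;tE^2)$ tends to the form $\frac12u_{k_j}^Tu_{k_j}$. By Lemma 6.1, for small $\eta$ these $s$ limiting forms have no common nonzero complex root. By continuity of the resultant, neither have the forms $F_j(\cdot\,;tE^2)$ for large $t$. The resultant of $F_1,\dots,F_s$ is thus a nonzero polynomial in $H$. Outside its zero set, $\tau_0=0$. □

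**Lemma 6.3** *For almost every problem, all KKT points are nonresonant.*

**Proof:** Fix a candidate active set $A$, and describe $p$ by its Taylor coefficients at $x$. The equations $g_A(x)=0$, if consistent, confine $x$ to an affine subspace of codimension $|A\cap\mathcal F|$, and determine $p^i(x)$ for $i\in A\cap\mathcal N$. Their solutions $(x,p)$ therefore have a $C^1$ parametrization by $\mathbb R^{q+n-|A|}$. This excludes $|A|>n$ for almost every $p$.

Let $|A|\le n$. Adjoin the multipliers $\mu_A$ as parameters, and solve $\nabla\mathcal L(x,\mu)=0$ for $\nabla p^0(x)$. We obtain a $C^1$ parametrization of the triples $(x,\mu_A,p)$ by $\mathbb R^q$. It suffices to show that the bad parameters form a null set in $\mathbb R^q$.

Those with a zero multiplier do. So do those with dependent active gradients, because A2 holds and the vectors $\nabla p^i(x)$, $i\in A\cap\mathcal N$, are free parameters.

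Now fix $\sigma$ and the pairs, and consider the open set where the gradients are independent, $\mu_A>0$ and $\|\mu_A\|_1<\sigma$. The subset where (7) fails is relatively closed, since trajectories can be rescaled to $\|\tau_0\|^2+\|\gamma_0\|=1$. Fix all parameters except $\nabla^2p^0(x)$. This fixes the data of Lemma 6.2, and $H$ is a surjective affine function of $\nabla^2p^0(x)$. By that lemma and Fubini's theorem, the subset is null. There are countably many choices of $A$, $\sigma$ and the pairs. □

### 6.2 Rate of Convergence and Sufficient Decrease

Put $\rho(x)=\|x-x_*\|^2+\|g_A(x)\|$.

**Lemma 6.4** *Let $x_*$ be nonresonant, let $\sigma>\|\mu_*\|_1$ be an integer, and write $\Phi=\Phi_1(\cdot;\sigma)$. Let $\Omega_0\subset\Omega$ be finite. There are $c,C>0$ such that every chain $y_0,\dots,y_n$ with pairs in $\Omega_0$ and $y_0$ sufficiently near $x_*$ satisfies*

$$|\Phi(y_0)-\Phi(x_*)|+\|d_0\|^2+P(y_0)\le C\rho(y_0), \tag{9}$$

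$$\max_{k\le n}|\Phi(y_k)-\Phi(y_0)|\ge c\rho(y_0). \tag{10}$$

*In particular, $x_*$ is an isolated KKT point.*

**Proof:** For $x$ near $x_*$, the system

$$Bd+\nabla g_A(x)(\mu-\mu_*)_A=-\nabla\mathcal L(x,\mu_*),\qquad\nabla g_A(x)^Td=-g_A(x) \tag{11}$$

is nonsingular. By continuity its solution has $\mu_A>0$ and satisfies the other linearized constraints, so it solves (QPS). Hence $d=O(\|x-x_*\|)$. Near $x_*$ we also have

$$\Phi(x)-\Phi(x_*)=\tfrac12\langle x-x_*,\nabla^2\mathcal L(x_*,\mu_*)(x-x_*)\rangle+h(g_A(x))+o(\|x-x_*\|^2) \tag{12}$$

and $P(x)\le\|g_A(x)\|$. This proves (9).

Suppose that (10) fails. Then there is a sequence of chains, which we may take to have the same pairs, with $0<\epsilon^2:=\rho(y_0)\to0$ and $\Phi(y_k)-\Phi(y_0)=o(\epsilon^2)$. Along a subsequence, $(y_0-x_*)/\epsilon$ and $g_A(y_0)/\epsilon^2$ converge, and the limits are not both zero. Since $g_A(y_0)/\epsilon\to0$, the first limit lies in the range of $Z$. Thus

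$$(y_k-x_*)/\epsilon\to Z\tau_k,\qquad g_A(y_k)/\epsilon^2\to\gamma_k \tag{13}$$

holds for $k=0$, with $(\tau_0,\gamma_0)\ne0$.

Assume (13) for some $k<n$. Dividing (11) by $\epsilon$ gives $\alpha_kd_k/\epsilon\to-ZS_kH\tau_k$. Moreover, for $i\in A$,

$$g^i(y_{k+1})=(1-\alpha_k)g^i(y_k)+\tfrac12\alpha_k^2\langle d_k,\nabla^2g^i(x_*)d_k\rangle+o(\epsilon^2).$$

Hence (13) holds for $k+1$, with the limits given by (6). By (12), $(\Phi(y_k)-\Phi(x_*))/\epsilon^2\to V_k$. So all the $V_k$ are equal, contrary to (7).

Applying (10) to a constant chain shows that $x_*$ is isolated. □

**Theorem 6.1 (Algorithm convergence)** *For almost every problem, every run of Algorithm 1 that satisfies B1, B2 and B4 either stops at a KKT point or converges to one. With fixed precision the convergence is R-linear.*

**Proof:** Consider an infinite run. By Corollary 5.1, $x_{k+1}-x_k\to0$, so the set of accumulation points is connected. It consists of KKT points, which are isolated by Lemmas 6.3 and 6.4. Hence $x_k\to x_*$.

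By Lemma 2.1, $\mu_k\to\mu_*$, so the final penalty parameter satisfies $\sigma\ge\|\mu_*\|_1+1$. Put $\delta_k=\Phi_1(x_k;\sigma)-\Phi_1(x_*;\sigma)$, which eventually decreases to zero. With fixed precision, Lemma 6.4 gives, for large $k$,

$$\delta_k-\delta_{k+n}\ge c\rho(x_k)\ge(c/C)\,\delta_k.$$

Thus $\delta_k$ tends to zero R-linearly, and $\|x_k-x_*\|^2\le\rho(x_k)\le\delta_k/c$. □

We now combine the global and the local arguments.

**Theorem 6.2 (Automatic sufficient decrease)** *Let $\mathcal F=\emptyset$. For almost every problem, for every compact $K\subset\mathbb R^n$, every finite $\Omega_0\subset\Omega$ and every integer $\sigma\ge1$, there is $c>0$ with the following property. Each chain $y_0,\dots,y_{n+1}$ in $K$, with pairs in $\Omega_0$ and multipliers of $l_1$ norm at most $\sigma-1$, satisfies*

$$\max_{k\le n+1}|\Phi_1(y_k;\sigma)-\Phi_1(y_0;\sigma)|\ge c\big(\|d_0\|^2+P(y_0)\big). \tag{14}$$

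**Proof:** Otherwise there is a sequence of such chains for which the ratio of the left-hand side to $\|d_0\|^2+P(y_0)$ tends to zero. We may assume that their pairs are the same and that their points converge. Since $\|d_0\|^2+P(y_0)$ is bounded, Lemma 2.1 shows that the limit is a level chain.

By Lemma 5.2 its first point is a KKT point $x_*$. This point is nonresonant by Lemma 6.3, and $\|\mu_*\|_1\le\sigma-1$ by Lemma 2.1. But then (9) and (10) bound the ratio away from zero. □

**Corollary 6.1** *Let $\mathcal F=\emptyset$. For almost every problem, every infinite run of Algorithm 1 with fixed precision that satisfies B1, B2 and B4 has a constant $c>0$ such that*

$$\Phi_1(x_{k+n+1};\sigma)-\Phi_1(x_k;\sigma)\le-c\big(\|d_k\|^2+P(x_k)\big)$$

*for all $k$ at which the penalty parameter has its final value $\sigma$.*

**Proof:** Apply Theorem 6.2 and Corollary 5.1, and use the monotonicity imposed in Step 5. □

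The constant depends only on the problem and on $K$, $\Omega_0$ and $\sigma$. We have no explicit lower bound for it.

## 7 Examples

We first show that some problems must be excluded.

**Example 7.1** Consider the convex problem in $x=(u,v,z)$ with

$$f=0.1u^2-0.4u+v+z^2/4,$$

$$g^1=u^2+0.6(1-u)-v,\qquad g^2=0.9(1-u)^2+0.6u-v/2.$$

Take $B_k=I$, $x_0=(0,0,1)$ and unit steps. The following table is verified by substitution in (1). Here $z_k=2^{-k}$.

| $k$ | $x_k$ | $d_k$ | $\mu_{k+1}$ | $g(x_k)$ | $f(x_k)-z_k^2/4$ | $w_k$ |
|---|---|---|---|---|---|---|
| even | $(0,0,z_k)$ | $(1,0,-z_k/2)$ | $(1,0)$ | $(0.6,\,0.9)$ | $0$ | $0.6$ |
| odd | $(1,0,z_k)$ | $(-1,0,-z_k/2)$ | $(0,2)$ | $(1,\,0.6)$ | $-0.3$ | $1.2$ |

Let $\hat\sigma_k=2\|\mu_{k+1}\|_1$. Each step reduces $\Phi_1(\cdot;\hat\sigma_k)$ by more than $0.1$, so (3) holds with $c_1=0.01$. The guard values $\Phi_1(x_k;3)=2.7+z_k^2/4$ decrease strictly. Thus Algorithm 1 with $\sigma_0=3$ produces this run, and both accumulation points are infeasible.

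The example also applies to the method of [1] with $B_k=I$ and $\epsilon_g=1/2$. That method activates the $l_\infty$ strategy with the parameter $\hat\sigma_k$, and its shift vector remains zero. Its Armijo test holds with either sign in front of $w_k$. Its safeguard holds too, because each step reduces $f+\frac12\hat\sigma_k\|[g]^+\|^2$ by more than $0.08$.

Linear perturbations of the objective, as used in [14], are not enough.

**Example 7.2** Let $m=0$. For $(x,z)\in\mathbb R^2\times\mathbb R$ take the strongly convex function

$$f=\tfrac12\|x\|^2+2\sqrt{1+\|x\|^2}+z^2/4-\langle v,x\rangle-\zeta z,\qquad\|v\|<2\sqrt3,\quad\zeta\in\mathbb R.$$

Choose $u\perp v$ with $\|v/2\pm u\|=\sqrt3$. A unit step with $B=I$ interchanges the points $x=v/2\pm u$, at which the terms in $x$ have equal sums, and it halves $z-2\zeta$. If $z_0\ne2\zeta$, then $f$ decreases strictly at every step, but the iterates do not converge.

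The finiteness in B3 cannot be dropped either.

**Example 7.3** Let $m=0$, and suppose that $\beta I\preceq\nabla^2f\preceq\beta'I$ near a local minimizer, with $\beta>0$. For nonstationary $x$ close to it, the ray $x-t\nabla f(x)$ returns to the level $f(x)$ at some $t\in[2/\beta',2/\beta]$. Take $\alpha_k=1$ and $B_k=t_k^{-1}I$, with $t_k$ rational and slightly below this value. Then B1 holds and $f$ decreases strictly, but the total decrease can be made arbitrarily small.

Finally, the number of steps in Theorem 6.2 is optimal.

**Proposition 7.1** *For every $n$ there are a smooth $\hat f$ and a nonempty open set of unconstrained problems $p$ with the following property. For every small $t>0$, Algorithm 1 with $B_k=I$ and no activated test has a starting point in the unit ball from which each of the first $n$ steps has unit stepsize, has $\|d_k\|\ge1/2$, and reduces $f$ by exactly $t$.*

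**Proof:** Let $y_0=0$ and $y_k=e_1+\dots+e_k$, where the $e_j$ are the coordinate vectors. Choose $\hat f$ equal to $-\langle e_{k+1},x-y_k\rangle$ near $y_k$ for $k<n$, and equal to zero near $y_n$. Let $T(x)=x-\nabla f(x)$, and define $\Gamma(x,p)\in\mathbb R^n$ to have the components

$$f(T^kx)-f(T^nx),\qquad k=0,\dots,n-1.$$

Then $\Gamma(x,0)=-x$ near zero. By the implicit function theorem, for all small $p$ and $t$ there is $x_0$ near zero with $\Gamma(x_0,p)=(nt,(n-1)t,\dots,t)$. The directions $d_k$ from this point are close to $e_{k+1}$. □

## 8 Conclusions

Simple decrease of one eventually fixed merit function has been shown to safeguard switching between stepsize strategies on almost every problem, under the stated boundedness assumptions and with rounded parameters. With fixed precision it yields R-linear convergence. If all constraints are perturbed, it also yields sufficient decrease over the optimal number of $n+1$ steps. It remains open whether the results hold for unrounded BFGS matrices, and whether quadratic perturbations of the problem suffice.
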